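\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{The Exact Range of Minimax Optimality of the Neyman Allocation\\ in Two-Armed Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the Neyman allocation is minimax optimal in two-armed fixed-budget best-arm identification if only the variances of the outcomes are known. Let $T$ be the budget and $S$ the sum of the two standard deviations. We first show that no adaptive design improves on the Neyman allocation in asymptotic worst-case simple regret, constant included, although Gaussian distributions are not least favorable. At a given gap $hS/\sqrt T$ with $h\le1/\sqrt2$, the minimax probability of misidentification converges to $\frac12e^{-h^2}$. The minimax regret at the hardest gap is asymptotically $S/\sqrt{8eT}$. A new recommendation rule attains both values. For a fixed gap $\Delta$, we find a phase transition at an explicit threshold $\Delta^*$. Up to $\Delta^*$, the minimax error exponent is $\frac12\log(1+\Delta^2/S^2)$, and the Neyman allocation attains it. Beyond $\Delta^*$, the Neyman allocation is exponentially suboptimal, even when the variances are equal. As the gap grows, adaptive sampling multiplies the best static exponent by $4/3$.
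\end{abstract}

\section{Introduction}
An experimenter has two treatment arms and a budget of $T$ observations, and wants to recommend the arm with the larger mean. The standard design for this best-arm identification (BAI) problem is the Neyman allocation, which divides the budget in proportion to the standard deviations. For unequal variances, its known minimax properties rest on a Gaussian model or a Gaussian limit.

Kato \cite{Kato24} raised a more demanding question. Is the Neyman allocation minimax for the simple regret, constant included, when the worst case ranges over all distributions with given variances and no locality restriction is imposed? The formal analysis in that paper concerns smooth parametric families. We answer the question for the whole class, with the variances known.

The answer has three parts. The Neyman allocation is optimal for the worst-case regret and at every gap of order $1/\sqrt T$. The risk, however, is larger than Gaussian theory predicts, and comparing sample means does not attain it. Finally, at a fixed gap the Neyman allocation is optimal if and only if the gap is at most a critical value.

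The rest of this section gives the setting, the results and the related work. Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:lower} and~\ref{sec:upper} prove matching lower and upper bounds. Section~\ref{sec:fixed} treats fixed gaps.

\subsection{Problem setting}
Arm $a\in\{1,2\}$ has an outcome distribution $P(a)$ on $\R$, with mean $\mu(a)$ and variance at most a known number $\sigma^2(a)>0$. Write $\mathcal P$ for the class of all such pairs $P$, and put $\Delta_P=\mu(1)-\mu(2)$. An algorithm $\pi$, which may randomize, has two phases.
\begin{description}
\item[(1) Allocation phase:] In round $t=1,\dots,T$, it chooses an arm $A_t$ using the past and observes a fresh draw $Y_t\sim P(A_t)$.
\item[(2) Recommendation phase:] It outputs an arm $\widehat a_T$.
\end{description}
Its simple regret is $\Regret_P(\pi)=|\Delta_P|\,\mathbb P_P(\widehat a_T\text{ is not the best arm})$. We study the minimax regret and the minimax regret at a given gap $\Delta>0$:
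\[
R_T=\inf_\pi\sup_{P\in\mathcal P}\Regret_P(\pi),\qquad
R_T(\Delta)=\inf_\pi\sup_{P\in\mathcal P:\,|\Delta_P|=\Delta}\Regret_P(\pi).
\]
In the second problem the algorithm may use $\Delta$, and $R_T(\Delta)/\Delta$ is the minimax probability of misidentification. We write $R_T^{\NA}$ and $R_T^{\NA}(\Delta)$ when the allocation must be the Neyman allocation and only the recommendation is optimized.

\paragraph{Notation.} Let $S=\sigma(1)+\sigma(2)$, $w(a)=\sigma(a)/S$ and $\gamma(x)=\frac12\log(1+x^2)$. The binary relative entropy is $\kl(\cdot,\cdot)$, and $\Phi$ is the standard normal distribution function.

\subsection{Content of the Paper}
First, there are a universal constant $c^*$ and a universal function $\alpha$ such that, for every $h>0$,
\[
\lim_{T\to\infty}\sqrt T R_T=c^*S,\qquad
\lim_{T\to\infty}\sqrt T R_T\big(hS/\sqrt T\big)=h\,\alpha(h)S.
\]
The Neyman allocation attains both limits. We prove that
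\[
\alpha(h)=\tfrac12e^{-h^2}\quad\text{for }h\le1/\sqrt2,\qquad
\lim_{T\to\infty}\sqrt T\sup_{\Delta>0}R_T(\Delta)=\frac{S}{\sqrt{8e}}.
\]
The Gaussian counterparts are $\Phi(-h)$ and $S\max_hh\Phi(-h)\approx0.170\,S$, whereas $1/\sqrt{8e}\approx0.214$. A regret guarantee based on variances alone therefore needs at least $59\%$ more observations than the Gaussian calculation suggests.

Second, we identify a threshold
\[
2\sqrt{\sigma(1)\sigma(2)}\le\Delta^*\le\sigma(1)+\sigma(2)
\]
such that the Neyman allocation has the optimal error exponent at gap $\Delta$ if and only if $\Delta\le\Delta^*$. In that range the exponent is $\gamma(\Delta/S)$. For large gaps the optimal exponent is $\frac23\log\Delta+O(1)$, against $\frac12\log\Delta+O(1)$ for the best static allocation.

Some values remain undetermined. We show that the Neyman allocation attains $c^*$, but we locate this constant only in $[1/\sqrt{8e},1/4]$. The rule that attains $1/\sqrt{8e}$ uses the size of the gap. We also do not compute $\alpha(h)$ for $h>1/\sqrt2$, or the exact exponent beyond $\Delta^*$.

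\subsection{Related work}
For two Gaussian arms with known variances, the Neyman allocation has the optimal error exponent $\Delta^2/(2S^2)$ at every gap \cite{GJ,KCG}. For two Bernoulli arms, no algorithm uniformly improves on the exponent of equal allocation \cite{WAP}. These results suggest that adaptivity has little to offer with two arms once the variances are known. Section~\ref{sec:fixed} shows where this stops being true.

For the simple regret, the closest result is that of Adusumilli \cite{Adu}. He proves that the Neyman allocation is minimax under local asymptotics, with the constant $0.170$ familiar from treatment choice \cite{HP,Stoye}. Kato \cite{Kato25} studies a two-stage Neyman allocation in exponential families. Kato \cite{Kato24} states the constant $1/\sqrt e$, which is the maximum of the Chernoff bound $he^{-h^2/2}$. This value cannot be a lower bound, because Cantelli's inequality already gives $1/2$ for the difference in sample means under the Neyman allocation. Our lower bound borrows from \cite{Adu,KCG} the idea of making both arms equally informative.

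Estimation of one mean under a variance bound is studied in \cite{Cat,DLLO,DM,vPZ}. Rare-event distributions and block averages are standard tools there. The sharp constants in that literature concern small error probabilities, while the hardest gap here has an error probability near $0.3$. The new ingredient for this regime is Lemma~\ref{lem:step}.

Section~\ref{sec:fixed} uses three earlier ideas. The function $\gamma$ comes from the sharp Hellinger bound of Nishiyama \cite{Nish}. The empirical likelihood statistic and its mixture bound follow \cite{AKJ,DM}. The argument for large gaps adapts Berlekamp's one-third bound for error correction with feedback \cite{Ber}. We prove everything that we use from these sources.

\section{The Neyman Allocation}\label{sec:alg}
The allocation is the classical one, and the recommendation rule is new.

\subsection{The Neyman allocation in the allocation phase}
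Arm~1 receives $T(1)=\lfloor Tw(1)\rfloor$ observations, and arm~2 receives $T(2)=T-T(1)$.

\subsection{A sequential rule in the recommendation phase}\label{sec:rule}
Choose an integer $n$. Divide the observations of arm $a$ into $n$ blocks of size $m(a)=\lfloor T(a)/n\rfloor$, and discard the remainder. With block means $\bar Y_i(a)$, define the scores
\begin{equation}\label{eq:scores}
X_i=\frac{\bar Y_i(1)-\bar Y_i(2)}{\tau},\qquad
\tau^2=\frac{\sigma^2(1)}{m(1)}+\frac{\sigma^2(2)}{m(2)}.
\end{equation}
They are i.i.d., with mean $\Delta_P/\tau$ and variance at most one. If $n=o(T)$, then
\begin{equation}\label{eq:tau}
b_T:=\frac{\tau}{S}\sqrt{\frac Tn}=1+O(n/T),
\end{equation}
and $b_T\ge1$ by the Cauchy--Schwarz inequality.

The following rule decides whether the mean of the scores is $\delta$ or $-\delta$, for a given $\delta\in(0,1)$. For $r\ge0$ let
\[
u_r(\phi)=\phi\,e^{-r(1-\phi)^2},\qquad\phi\in[0,1].
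\]
This function increases strictly from $0$ to $1$. Set $r_0=0$ and
\[
\lambda_j=\min\{1,(6-r_j)/4\},\qquad r_{j+1}=r_j+4\delta^2\lambda_j.
\]
By induction, $r_j<6$ and $\lambda_j\in(0,1]$.

Start from $\phi_0=1/2$. At step $i=1,\dots,n$, write $\phi=\phi_{i-1}$, $r=r_{n-i}$ and $\lambda=\lambda_{n-i}$. Put $t=2\delta\big(X_i-\delta(2\phi-1)\big)$ and
\begin{equation}\label{eq:q}
q_+=1-\lambda+\lambda\big(1-(1-\phi)t\big)^2,\qquad
q_-=1-\lambda+\lambda(1+\phi t)^2.
\end{equation}
Let $\phi_i$ be the point $\phi'\in[0,1]$ such that
\begin{equation}\label{eq:update}
\big(u_r(\phi)q_+,\ u_r(1-\phi)q_-\big)=\kappa\,\big(u_r(\phi'),\ u_r(1-\phi')\big)
\quad\text{for some }\kappa>0.
\end{equation}
This point exists and is unique, because the left side is a nonzero nonnegative vector and $u_r(\phi')/u_r(1-\phi')$ increases from $0$ to $\infty$. At the end, declare the mean negative, and recommend arm~2, with probability $\phi_n$.

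Up to a negligible factor, $u_r(\phi)$ and $u_r(1-\phi)$ will bound the conditional error probabilities under the two hypotheses.

\section{Statistical models and lower bounds}\label{sec:lower}
We bound the risk of every adaptive algorithm from below by the risk in a one-sample problem.

\subsection{Finite-variance models}
The class $\mathcal P$ requires no density and no moment beyond the second. Requiring the variances to equal $\sigma^2(a)$ would change none of our suprema. Indeed, two remote atoms of arbitrarily small mass can raise the variance to its bound without changing the mean.

\begin{definition}[One-sample problem]
Let $\mathcal Q$ be the set of distributions $Q$ on $\R$ with variance at most one, and let $\theta_Q$ be the mean of $Q$. A test $\varphi$ guesses the sign of $\theta_Q$ from $n$ i.i.d.\ draws, possibly at random, and errs with probability $\err_Q(\varphi)$. Define
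\[
c_n=\inf_\varphi\sup_{Q\in\mathcal Q}\sqrt n\,|\theta_Q|\,\err_Q(\varphi),\qquad
\alpha_n(h)=\inf_\varphi\sup_{Q\in\mathcal Q:\,|\theta_Q|=h/\sqrt n}\err_Q(\varphi).
\]
Set $c^*=\inf_nc_n$ and $\alpha(h)=\inf_n\alpha_n(h)$.
\end{definition}

\subsection{Minimax lower bound}
The bound holds for every budget and needs no consistency assumption on the algorithm.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all $T\ge1$ and $h>0$,
\[
\sqrt TR_T\ge c^*S,\qquad \sqrt TR_T\big(hS/\sqrt T\big)\ge h\,\alpha(h)S.
\]
Moreover, $\alpha(h)\ge\frac12e^{-h^2}$ and $c^*\ge1/\sqrt{8e}$.
\end{theorem}

\subsection{Proof of the minimax lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $Q\in\mathcal Q$, draw $X_1,X_2,\dots$ i.i.d.\ from $Q$ and reveal
\begin{equation}\label{eq:embed}
Y_t=\sigma(1)X_t\ \text{ if }A_t=1,\qquad Y_t=-\sigma(2)X_t\ \text{ if }A_t=2.
\end{equation}
This is an instance of $\mathcal P$ with $\Delta_P=S\theta_Q$. The recommendation of any algorithm becomes a randomized function of $X_1,\dots,X_T$ that does not depend on $Q$. It is therefore a test, and the first two inequalities follow.

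Next let $\delta=h/\sqrt n$. Let $Q^\pm$ put mass $1/(1+\delta^2)$ at $0$ and the remaining mass at $\pm(\delta+1/\delta)$. These distributions have means $\pm\delta$ and variance one. Under either of them, all $n$ observations vanish with probability $(1+\delta^2)^{-n}\ge e^{-h^2}$. The two error probabilities of any test thus sum to at least $e^{-h^2}$, so $\alpha_n(h)\ge\frac12e^{-h^2}$. Finally, $c_n\ge h\alpha_n(h)$, and we take $h=1/\sqrt2$.
\end{proof}

The same example shows why a new recommendation rule is needed. Take $n=T$ and $h=1/\sqrt2$, and shift $Q^+$ downward by an arbitrarily small amount. Comparing sample means then gives the wrong answer whenever the rare outcome is not observed. The worst-case regret of that rule is therefore at least $S/\sqrt{2eT}\approx0.429\,S/\sqrt T$.

\section{Upper bound and minimax optimality}\label{sec:upper}
We now match the lower bounds with the Neyman allocation.

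\begin{theorem}[Upper bounds]\label{thm:upper}
The following statements hold.
\begin{enumerate}
\item[(i)] $\limsup_T\sqrt TR_T^{\NA}\le c^*S$, and $\limsup_T\sqrt TR_T^{\NA}(hS/\sqrt T)\le h\alpha(h)S$ for every $h>0$.
\item[(ii)] $\alpha(h)\le\frac12e^{-h^2}$ for $h\le1/\sqrt2$.
\item[(iii)] $\sqrt T\sup_{\Delta>0}R_T^{\NA}(\Delta)\le S/\sqrt{8e}+O(T^{-1/2})$.
\item[(iv)] $c^*\le1/4$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our first main result.

\begin{corollary}[Asymptotic minimax optimality]
Both $\sqrt TR_T$ and $\sqrt TR_T^{\NA}$ converge to $c^*S$, where $1/\sqrt{8e}\le c^*\le1/4$. At the gap $\Delta=hS/\sqrt T$, both $R_T(\Delta)/\Delta$ and $R_T^{\NA}(\Delta)/\Delta$ converge to $\alpha(h)$, which equals $\frac12e^{-h^2}$ for $h\le1/\sqrt2$. Furthermore,
\[
\frac{S}{\sqrt{8eT}}\le\sup_{\Delta>0}R_T(\Delta)\le\sup_{\Delta>0}R_T^{\NA}(\Delta)\le\frac{S}{\sqrt{8eT}}+O(1/T).
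\]
\end{corollary}

The proof rests on the fact that the factor $\kappa$ in \eqref{eq:update} is at least one, however large the observation is.

\begin{lemma}[One-step inequality]\label{lem:step}
Let $\lambda\in(0,1]$, $0\le r\le6-4\lambda$, $\phi\in[0,1]$ and $t\in\R$. Define $q_\pm$ and $\phi'$ by \eqref{eq:q} and \eqref{eq:update}. Then
\[
u_r(\phi')\le u_r(\phi)q_+,\qquad u_r(1-\phi')\le u_r(1-\phi)q_-.
\]
\end{lemma}

\begin{proof}
If $\phi\in\{0,1\}$, then $\phi'=\phi$ and $\kappa=1$. Otherwise put
\[
A=\phi\sqrt{q_+},\qquad B=(1-\phi)\sqrt{q_-},\qquad \xi=\phi(1-\phi)t.
\]
Expanding the squares gives
\[
A^2=(\phi-\lambda\xi)^2+\lambda(1-\lambda)\xi^2,\qquad
B^2=(1-\phi+\lambda\xi)^2+\lambda(1-\lambda)\xi^2.
\]
View $A$ and $B$ as lengths of vectors in the plane. The triangle inequality yields
\[
(A+B)^2\ge1+4\lambda(1-\lambda)\xi^2,\qquad
|A-\phi|\le\sqrt\lambda\,|\xi|,\qquad |B-(1-\phi)|\le\sqrt\lambda\,|\xi|.
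\]
Let $p=A/(A+B)$. Since $(A+B)(p-\phi)=(1-\phi)(A-\phi)-\phi\big(B-(1-\phi)\big)$, we have $(A+B)|p-\phi|\le\sqrt\lambda|\xi|$. Using $\log x\ge1-1/x$, we obtain
\[
2\log(A+B)\ge\frac{4\lambda(1-\lambda)\xi^2}{(A+B)^2}\ge4(1-\lambda)(p-\phi)^2.
\]
Adding Pinsker's inequality $\kl(p,\phi)\ge2(p-\phi)^2$ gives
\begin{equation}\label{eq:pinsker}
2\log(A+B)+\kl(p,\phi)\ge(6-4\lambda)(p-\phi)^2\ge r(p-\phi)^2.
\end{equation}

The two coordinates of \eqref{eq:update} read
\[
\kappa=\frac{A^2}{\phi\phi'}\,e^{r(1-\phi')^2-r(1-\phi)^2},\qquad
\kappa=\frac{B^2}{(1-\phi)(1-\phi')}\,e^{r\phi'^2-r\phi^2}.
\]
Average their logarithms with weights $p$ and $1-p$. If $A$ or $B$ vanishes, the corresponding expression has weight zero and is omitted. The identity $p(1-x)^2+(1-p)x^2=p(1-p)+(p-x)^2$ then gives
\[
\log\kappa=\big[2\log(A+B)+\kl(p,\phi)-r(p-\phi)^2\big]+\kl(p,\phi')+r(p-\phi')^2.
\]
The bracket is nonnegative by \eqref{eq:pinsker}, so $\kappa\ge1$.
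\end{proof}

\begin{lemma}\label{lem:tests}
Let $g(y)=y$ for $y\le1/2$, and $g(y)=\frac32-e^{1/2-y}$ for $y\ge1/2$. Then
\begin{align}
\alpha_n(h)&\le\tfrac12\exp\big(-g(h^2)+16h^4/n\big)\qquad\text{if }h^2<n,\label{eq:t1}\\
\alpha_n(h)&\le\tfrac12\exp\big(-h^2/2+h^4/(2n)\big),\label{eq:t2}\\
\alpha_n(h)&\le h^{-2}.\label{eq:t3}
\end{align}
\end{lemma}

\begin{proof}
Put $\delta=h/\sqrt n$. The three tests below are symmetric under a change of sign, so we may assume that the mean is $+\delta$.

For \eqref{eq:t1}, use the rule of Section~\ref{sec:rule}. At step $i$ write $j=n-i$ and $k=2\delta(1-\phi_{i-1})$. Given the past, $(1-\phi_{i-1})t$ has mean $k^2$ and variance at most $k^2$. Hence
\[
\E[q_+\mid X_1,\dots,X_{i-1}]\le1-\lambda_jk^2+\lambda_jk^4
\le\exp\big(-(r_{j+1}-r_j)(1-\phi_{i-1})^2+16\delta^4\big).
\]
Lemma~\ref{lem:step} applies because $r_j\le6-4\lambda_j$. It gives
\[
\E\,u_{r_j}(\phi_i)\le e^{16\delta^4}\,\E\,u_{r_{j+1}}(\phi_{i-1}).
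\]
The error probability is $\E\phi_n=\E u_0(\phi_n)$. By iteration it is at most $e^{16n\delta^4}u_{r_n}(1/2)=\frac12e^{-r_n/4+16h^4/n}$.

Interpolate the points $(j\delta^2,r_j)$ linearly to obtain an increasing function $r(y)$. It satisfies $r'\ge\min\{4,6-r\}$ almost everywhere, and $r(0)=0$. The corresponding differential equation has the solution $4g$. Thus $r_n\ge4g(h^2)$, which proves \eqref{eq:t1}.

For \eqref{eq:t2}, use Catoni's factors \cite{Cat} and set $G_\pm=\prod_i(1\mp\delta X_i+\delta^2X_i^2/2)$. These products are positive and $G_+G_-=\prod_i(1+\delta^4X_i^4/4)\ge1$, so $G_++G_-\ge2$. Declare the mean negative with probability $G_+/(G_++G_-)$. The error probability is at most $\frac12\E G_+\le\frac12(1-\delta^2/2+\delta^4/2)^n$.

Finally, \eqref{eq:t3} is Chebyshev's inequality for the sample mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Applying a one-sample test to the scores \eqref{eq:scores} gives
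\begin{equation}\label{eq:reduce}
\sqrt TR_T^{\NA}\le b_TS\,c_n,\qquad
\sqrt T\sup_\Delta R_T^{\NA}(\Delta)\le b_TS\sup_hh\,\alpha_n(h).
\end{equation}

(i) In the first inequality of \eqref{eq:reduce}, let $T\to\infty$ with $n$ fixed, and then take the infimum over $n$. This proves the first claim.

At the gap $hS/\sqrt T$, the law $Q$ of $b_TX_i$ has mean $\pm h/\sqrt n$ and variance at most $b_T^2$. Mix $Q$, with weight $b_T^{-2}$, with the point mass at its mean. The mixture $Q'$ lies in $\mathcal Q$, and $Q\le b_T^2Q'$. Hence every test satisfies $\err_Q\le b_T^{2n}\err_{Q'}$, and
\[
\sqrt TR_T^{\NA}(hS/\sqrt T)\le b_T^{2n}h\,\alpha_n(h)S.
\]
Take the limit and the infimum as before.

(ii) Let $n\to\infty$ in \eqref{eq:t1}.

(iii) We claim that $\frac h2e^{-g(h^2)}\le1/\sqrt{8e}$ for $h^2\le3$. For $h^2\le1/2$, this holds because $he^{-h^2}$ is largest at $h=1/\sqrt2$. For $y=h^2-1/2\in[0,5/2]$, the claim is equivalent to
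\[
\tfrac12\log(1+2y)+e^{-y}\le1.
\]
The derivative of the left side has the sign of $e^y-1-2y$, which is first negative and then positive. It therefore suffices to check the endpoints. The values there are $1$ and $\frac12\log6+e^{-5/2}<0.98$.

For $3\le h^2\le25$ we have $\frac h2e^{-h^2/2}\le\frac{\sqrt3}2e^{-3/2}<0.2$. For $h\ge5$ we have $h\cdot h^{-2}\le0.2$. Since $0.2<1/\sqrt{8e}$, Lemma~\ref{lem:tests} gives
\[
\sup_hh\,\alpha_n(h)\le e^{313/n}/\sqrt{8e}\qquad(n>3).
\]
Now take $n=\lfloor\sqrt T\rfloor$ in \eqref{eq:tau} and \eqref{eq:reduce}.

(iv) Given one observation $X$, declare the mean negative with probability $(1-X)/2$, clipped to $[0,1]$. By symmetry, suppose that the mean is $\theta>0$. The error probability is at most
\[
\tfrac12\E(1-X)_+=\tfrac14\big(\E|1-X|+1-\theta\big)
\le\tfrac14\Big(\sqrt{1+(\theta-1)^2}+1-\theta\Big)\le\frac1{4\theta}.
\]
The last step uses $(\theta-1+1/\theta)^2=1+(\theta-1)^2+(1-1/\theta)^2$. Thus $c^*\le c_1\le1/4$.
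\end{proof}

\section{Extension to Fixed Gaps}\label{sec:fixed}
We now hold $\Delta$ fixed, so that the regret decays exponentially in $T$. Assume without loss of generality that $\sigma(1)\le\sigma(2)$. For $\Delta\ge\Delta_0:=2\sqrt{\sigma(1)\sigma(2)}$, let $x_-\le x_+$ be the roots of $\sigma(1)x+\sigma(2)/x=\Delta$, and put
\[
F_\pm(\Delta)=w(1)\gamma(x_\pm)+w(2)\gamma(1/x_\pm).
\]

\begin{theorem}[Exact range of optimality]\label{thm:threshold}
The equation $F_+(\Delta)=\gamma(\Delta/S)$ has a unique solution $\Delta^*\ge\Delta_0$, and $\Delta^*\le S$.
\begin{enumerate}
\item[(i)] If $\Delta\le\Delta^*$, then
\[
\lim_{T\to\infty}-\frac1T\log R_T(\Delta)=\lim_{T\to\infty}-\frac1T\log R_T^{\NA}(\Delta)=\frac12\log\Big(1+\frac{\Delta^2}{S^2}\Big).
\]
\item[(ii)] If $\Delta>\Delta^*$, then
\[
\liminf_{T\to\infty}-\frac1T\log R_T(\Delta)>\lim_{T\to\infty}-\frac1T\log R_T^{\NA}(\Delta)=F_+(\Delta).
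\]
If also $\sigma(1)=\sigma(2)$, then no static allocation has an exponent above $F_+(\Delta)$, but a two-stage algorithm does.
\end{enumerate}
\end{theorem}

\begin{theorem}[Gain from adaptivity]\label{thm:large}
As $\Delta\to\infty$, the best exponent of a static allocation is $\frac12\log\Delta+O(1)$. Both the lower and the upper limit of $-\frac1T\log R_T(\Delta)$ as $T\to\infty$ are $\frac23\log\Delta+O(1)$.
\end{theorem}

\subsection{The exponent of a static allocation}
Let $\mathcal K$ be the set of polynomials $q(z)=1-\beta_2+\beta_1z+\beta_2z^2$ that are nonnegative on $\R$. It corresponds to the ellipse $\beta_1^2\le4\beta_2(1-\beta_2)$. It contains the constant $1$ and all the polynomials $k_t(z)=(1+tz)^2/(1+t^2)$. For a batch $y_1,\dots,y_n$ from an arm with variance bound $\sigma^2$, define the cost of a candidate mean $\nu$ by
\[
L(\nu)=\max_{q\in\mathcal K}\sum_{i=1}^n\log q\Big(\frac{y_i-\nu}{\sigma}\Big).
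\]

\begin{lemma}\label{lem:cost}
At the true mean $\mu$, we have $\E e^{L(\mu)}\le e(n+1)^2$. For every batch and all $\nu,\nu'$,
\begin{equation}\label{eq:pair}
L(\nu)+L(\nu')\ge2n\gamma(x)+\sum_{i=1}^n\log\Big(1+\frac{x^4(z_i^2-1-x^2)^2}{4(1+x^2)^3}\Big),
\end{equation}
where $x=|\nu-\nu'|/(2\sigma)$ and $z_i=\big(y_i-(\nu+\nu')/2\big)/\sigma$.
\end{lemma}

\begin{proof}
For each $q\in\mathcal K$, the product $\prod_iq((y_i-\mu)/\sigma)$ has expectation at most one. The same holds for its uniform average over $\mathcal K$. If $q^*$ is a maximizer, the product is at least $e^{L(\mu)-1}$ on the set $\frac n{n+1}q^*+\frac1{n+1}\mathcal K$. This set has relative area $(n+1)^{-2}$, which proves the first claim.

For the second, assume $\nu\ge\nu'$. Use $(1+k_{-x})/2$ at $\nu$ and $(1+k_x)/2$ at $\nu'$. The claim follows from the identity
\[
\frac{1+k_{-x}(z-x)}2\cdot\frac{1+k_x(z+x)}2=1+x^2+\frac{x^4(z^2-1-x^2)^2}{4(1+x^2)^2}.\qedhere
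\]
\end{proof}

Suppose that the data are collected in at most three batches, each from a single arm chosen using the earlier batches. For $\nu\in\R^2$, let $C(\nu)$ be the sum of the batch costs, each evaluated at the coordinate of $\nu$ for its arm. Let
\[
C_\pm=\inf\{C(\nu):\nu(1)-\nu(2)=\pm\Delta\},
\]
and recommend arm~1 if and only if $C_+\le C_-$. An error implies $C(\mu)\ge\max\{C_+,C_-\}$. Successive conditioning gives $\E e^{C(\mu)}\le e^3(T+1)^6$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\tfrac12(C_++C_-)\ge M\text{ for all data}\quad\Longrightarrow\quad\mathbb P_P(\text{error})\le e^3(T+1)^6e^{-M}.
\end{equation}
Note also that if $\nu$ and $\nu'$ have gaps $\Delta$ and $-\Delta$, then the numbers $x_a=|\nu(a)-\nu'(a)|/(2\sigma(a))$ satisfy
\begin{equation}\label{eq:split}
\sigma(1)x_1+\sigma(2)x_2\ge\Delta.
\end{equation}

\begin{lemma}\label{lem:static}
A static allocation with limiting proportions $p=(p_1,p_2)$ has minimax error exponent
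\[
\Gamma_p(\Delta)=\min\big\{p_1\gamma(x_1)+p_2\gamma(x_2):\ x_1,x_2\ge0,\ \sigma(1)x_1+\sigma(2)x_2=\Delta\big\}.
\]
No algorithm, adaptive or not, has a worst-case exponent above $\gamma(\Delta/S)$.
\end{lemma}

\begin{proof}
The exponent $\Gamma_p(\Delta)$ is attained by \eqref{eq:pair}--\eqref{eq:split}, since $\gamma$ is increasing.

For the converse, let $Q_x^\pm$ be the law on $\{-\sqrt{1+x^2},\sqrt{1+x^2}\}$ with mean $\pm x$. Its variance is one, and the product of its two masses is $1/(4+4x^2)$. For even $n$, a sequence with $n/2$ positive entries has the same likelihood under $Q_x^+$ and $Q_x^-$. Such sequences have total probability
\[
\binom n{n/2}2^{-n}e^{-n\gamma(x)}\ge\frac{e^{-n\gamma(x)}}{n+1}.
\]
We may make every sample size even by granting one extra observation. For a static allocation, give the two arms the laws $Q_{x_1}^\pm$ and $Q_{x_2}^\mp$, scaled by $\sigma(1)$ and $\sigma(2)$. The two error probabilities then sum to at least $\exp(-T[p_1\gamma(x_1)+p_2\gamma(x_2)]-o(T))$. For a general algorithm, use \eqref{eq:embed} with $Q=Q^\pm_{\Delta/S}$.
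\end{proof}

\subsection{Proof of the phase transition}
The two-stage algorithm exploits the fact that \eqref{eq:pair} cannot be nearly tight at two different scales. Take $\sigma=1$. For a batch of size $n$ and a set $I\subset(0,\infty)$, define the excess
\[
D(I)=\inf\Big\{\frac{L(\nu)+L(\nu')}{2n}-\gamma(x):\ x\in I,\ \nu-\nu'=2x\Big\}\ge0.
\]

\begin{lemma}\label{lem:stab}
Let $I,I'\subset(0,\infty)$ be disjoint compact intervals. There is $c>0$ such that $\max\{D(I),D(I')\}\ge c$ for every batch of every size.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of batches, each with two pairs of candidate means whose excesses tend to zero. We may assume that their half-distances satisfy $x_\ell\to x\in I$ and $x'_\ell\to x'\in I'$. Translate each batch so that its first pair is $\pm x_\ell$.

By \eqref{eq:pair}, all but a vanishing fraction of the batch lies arbitrarily close to $\{\pm\sqrt{1+x^2}\}$. The same holds for some two-point set with spacing $2\sqrt{1+x'^2}$. The two spacings differ. Along a subsequence, the empirical distributions therefore converge to the point mass at one point $z_0\in\{\pm\sqrt{1+x^2}\}$.

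In the definition of $L(\pm x_\ell)$, take $q=\varepsilon+(1-\varepsilon)k_t$ with $t=z_0\mp x$. The function $\log q$ is continuous and bounded below, and $k_t(t)=1+t^2$. Let $\ell\to\infty$ and then $\varepsilon\to0$. With $n_\ell$ the batch size, this gives
\[
\liminf_\ell\frac{L(x_\ell)+L(-x_\ell)}{2n_\ell}\ge\gamma(z_0-x)+\gamma(z_0+x)=\gamma(x)+\log2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{The threshold.} We compute $\Gamma_w(\Delta)$. Since $\gamma'(x)=x/(1+x^2)$ vanishes at $0$, every minimizer is interior. It satisfies $\gamma'(x_1)=\gamma'(x_2)$, so either $x_1=x_2=\Delta/S$ or $x_1x_2=1$. Hence
\[
\Gamma_w(\Delta)=\gamma(\Delta/S)\quad(\Delta<\Delta_0),\qquad
\Gamma_w(\Delta)=\min\{\gamma(\Delta/S),F_+(\Delta),F_-(\Delta)\}\quad(\Delta\ge\Delta_0).
\]

For $\Delta>\Delta_0$ we have $x_+>1$. Because $\gamma'(x)=\gamma'(1/x)$,
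\[
S\,F_\pm'(\Delta)=\gamma'(x_\pm)=\frac1{x_\pm+1/x_\pm}.
\]
The product of the roots is $\sigma(2)/\sigma(1)$, so
\[
(x_++1/x_+)-(x_-+1/x_-)=(x_+-x_-)\big(1-\sigma(1)/\sigma(2)\big).
\]
As $F_+(\Delta_0)=F_-(\Delta_0)$, it follows that $F_+\le F_-$. The inequality is strict when $\sigma(1)<\sigma(2)$ and $\Delta>\Delta_0$.

For $\Delta>\Delta_0$, the number $\Delta/S$ lies strictly between $1/x_+$ and $x_+$, so $\gamma'(\Delta/S)>\gamma'(x_+)$. Thus $\gamma(\Delta/S)-F_+(\Delta)$ is strictly increasing. It is nonpositive at $\Delta_0$ by the continuity of $\Gamma_w$. It is nonnegative at $S$, where $x_-=1$ and $F_-=\gamma(1)$. Therefore $\Delta^*\in[\Delta_0,S]$ exists and is unique.

We conclude that $\Gamma_w(\Delta)$ equals $\gamma(\Delta/S)$ up to $\Delta^*$ and $F_+(\Delta)$ beyond it. Lemma~\ref{lem:static} now gives (i) and the equality in (ii).

\emph{Unequal variances and $\Delta>\Delta^*$.} The only minimizer is $(x_+,1/x_+)$, and $\gamma(x_+)>\gamma(1/x_+)$. Move a small proportion of the budget from arm~2 to arm~1. Near the minimizer, this increases the objective by a uniformly positive amount. Elsewhere, the objective stays bounded away from $\Gamma_w(\Delta)$ by compactness. Hence $\Gamma_p(\Delta)>\Gamma_w(\Delta)$.

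\emph{Equal variances and $\Delta>\Delta^*$.} Rescale so that $\sigma(1)=\sigma(2)=1$, and write $\Gamma=\Gamma_w(\Delta)$. The function $p\mapsto\Gamma_p(\Delta)$ is concave and symmetric, so no static allocation exceeds $\Gamma$.

The minimizers are $(x_+,1/x_+)$ and $(1/x_+,x_+)$, and $\gamma(x_+)>\Gamma$. Choose a compact interval $I$ with $x_+$ in its interior, and let $I'=\Delta-I$. If $I$ is small, then $I$ and $I'$ are disjoint subsets of $(0,\infty)$, and there is $c>0$ with three properties:
\begin{itemize}
\item $\gamma(\min I)\ge\Gamma+c$;
\item $\gamma(x_1)+\gamma(x_2)\ge2\Gamma+c$ whenever $x_1,x_2\ge0$, $x_1+x_2\ge\Delta$ and $x_1\notin I\cup I'$;
\item the conclusion of Lemma~\ref{lem:stab} holds with this $c$.
\end{itemize}

In the first stage, sample each arm $n=\lfloor(1-\varepsilon)T/2\rfloor$ times and compute $D$ from the batch of arm~1. If $D(I')\ge c$, give the remaining $m=T-2n$ observations to arm~1. Otherwise $D(I)\ge c$, and we give them to arm~2.

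Take candidates $\nu,\nu'$ with gaps $\pm\Delta$, and let $x_1,x_2$ be as in \eqref{eq:split}. Suppose that arm~1 was chosen and $x_1\in I$, or that arm~2 was chosen and $x_1\in I'$. Then the chosen arm $a$ has $x_a\ge\min I$, and \eqref{eq:pair} gives
\[
\tfrac12\big(C(\nu)+C(\nu')\big)\ge2n\Gamma+m(\Gamma+c)=T\Gamma+mc.
\]
In every other case, either $x_1\notin I\cup I'$ or $x_1$ lies in an interval with excess at least $c$. The first stage alone then contributes at least
\[
2n\Gamma+nc=T\Gamma+nc-m\Gamma.
\]
For small $\varepsilon>0$, both bounds exceed $T\Gamma$ by a positive multiple of $T$. Now apply \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Placing the whole gap on the less sampled arm gives $\Gamma_p(\Delta)\le\frac12\gamma(\Delta/\sigma(1))$. Every feasible pair has $\max_ax_a\ge\Delta/S$, so equal allocation has exponent at least $\frac12\gamma(\Delta/S)$. This proves the static claim.

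\emph{An adaptive algorithm.} Let $k=\lfloor T/3\rfloor$. Sample arm~1 until some closed interval of length $\Delta/4$ contains $k$ of its outcomes. Then do the same for arm~2. Recommend the arm whose interval has the larger midpoint, or any arm if the budget runs out.

Call an outcome bad if it is more than $\Delta/8$ from the mean of its arm. Suppose that fewer than $k$ outcomes are bad. Each arm then stops at the latest at its $k$th good outcome, so the procedure ends within $3k-1$ rounds. Each interval contains a good outcome, so its midpoint is within $\Delta/4$ of the mean. The recommendation is therefore correct.

Given the past, an outcome is bad with probability at most $(8S/\Delta)^2$. The error probability is thus at most $2^T(8S/\Delta)^{2k}$, and the exponent is at least $\frac23\log\Delta-O(1)$.

\emph{The converse.} Let $\eta=\sigma^2(1)/(8\Delta^2)$, and assume $\eta\le1/4$. Consider the location-shift model whose noise equals $2\Delta$ and $-2\Delta$ with probability $\eta$ each, and $0$ otherwise. Its variance is $\sigma^2(1)$. Take the baseline means $(\Delta,0)$ and the alternatives $(-\Delta,0)$ and $(\Delta,2\Delta)$. Each alternative moves one arm by $2\Delta$ and reverses the gap.

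Fix the internal randomness of an algorithm, and now let $k=\lceil T/3\rceil$. In the first $T-k$ rounds, answer with the baseline means. Some arm is sampled at most $k$ times in these rounds. In the last $k$ rounds, answer with the means of the alternative that moves this arm.

This history has at most $k$ nonzero noise terms under the baseline, and at most $k$ under that alternative. Its probability is at least $2^{-T}\eta^k$ under both, and the recommendation is wrong under one of them. Averaging over the internal randomness shows that the three error probabilities sum to at least $2^{-T}\eta^k$. The exponent is therefore at most $\frac23\log\Delta+O(1)$.
\end{proof}

\section{Conclusion}
We determined the range in which the Neyman allocation is minimax over all distributions with known variances. It is optimal for the worst-case simple regret, at every gap of order $1/\sqrt T$, and in error exponent at fixed gaps up to $\Delta^*$. Beyond $\Delta^*$ it is exponentially suboptimal.

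Its optimality does not come from local asymptotic normality. At the hardest gap, the least favorable distributions have rare large outcomes. The minimax regret there is asymptotically $(\sigma(1)+\sigma(2))/\sqrt{8eT}$, and comparing sample means loses at least a factor of two.

We conjecture that $c^*=1/\sqrt{8e}$, which would mean that ignorance of the gap costs nothing in the worst case. The exact exponent beyond $\Delta^*$ also remains open.

\begin{thebibliography}{99}
\bibitem{Adu} K. Adusumilli. Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527, 2022.
\bibitem{AKJ} S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS}, 2021.
\bibitem{Ber} E. R. Berlekamp. \emph{Block Coding with Noiseless Feedback}. PhD thesis, MIT, 1964.
\bibitem{Cat} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
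\bibitem{DM} R. Degenne and T. Mathieu. Information lower bounds for robust mean estimation. arXiv:2403.01892, 2024.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44, 2016.
\bibitem{GJ} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.
\bibitem{HP} K. Hirano and J. R. Porter. Asymptotics for statistical treatment rules. \emph{Econometrica}, 77, 2009.
\bibitem{Kato24} M. Kato. Minimax optimal simple regret in two-armed best-arm identification. arXiv:2412.17753, 2024.
\bibitem{Kato25} M. Kato. Minimax and Bayes optimal adaptive experimental design for treatment choice. Preprint, 2025.
\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.}, 17, 2016.
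\bibitem{Nish} T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548, 2020.
\bibitem{Stoye} J. Stoye. Minimax regret treatment choice with finite samples. \emph{J. Econometrics}, 151, 2009.
\bibitem{vPZ} B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
\bibitem{WAP} P.-A. Wang, K. Ariu and A. Proutiere. On universally optimal algorithms for A/B testing. \emph{ICML}, 2024.
\end{thebibliography}

\end{document}
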